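# Gödel Modal Logic with Involution over Fuzzy Frames: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bílková, Ferguson, and Kozhemiachenko proved that validity in $\mathbf K\mathsf G_{\mathsf{inv}}$, Gödel modal logic with the negation $1-x$, is PSPACE-complete over the class of all fuzzy frames. We determine its complexity over every class of fuzzy frames defined by a fixed finite set of conditions $R^k(z,x)\wedge R^l(z,y)\le R(x,y)$, with or without seriality. We allow finitely many agents, each with conditions on its own relation, and we do not assume that models are witnessed. Validity is always PSPACE-complete or EXPTIME-complete, and an explicit test on the pairs $(k,l)$ tells which. In particular, over fuzzy frames the counterparts of **S5** and **KD45** are PSPACE-complete and the counterpart of **K5** is EXPTIME-complete, already for one agent.

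## 1 Introduction

Someone who glimpses a car at dusk may be unable to tell navy from black, be fairly sure that the car was not green, and be certain that it was not white. The alternatives are open to this person to different degrees, and a fuzzy accessibility relation records these degrees. If the relation is to model knowledge or belief, it should satisfy further conditions, such as transitivity or Euclideanness. We ask how such conditions affect the complexity of reasoning.

**Gödel modal logics.** Gödel modal logic is PSPACE-complete over all frames [5]. Bílková, Ferguson, and Kozhemiachenko extended this result to $\mathbf K\mathsf G_{\mathsf{inv}}$, which adds the involutive negation $\sim$ [1, Theorem 3]. They later treated *crisp* equivalence relations, obtaining coNP-completeness for one agent and PSPACE-completeness for several [2]. Without $\sim$, the single-agent logic of *fuzzy* equivalence relations is coNP-complete [6], and fuzzy **K45** and **KD45** have a simple possibilistic semantics [13]. We will see that the complexity changes when fuzzy relations and $\sim$ are combined.

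**Gödel description logics.** Borgwardt, Distel, and Peñaloza decide Gödel $\mathcal{ALC}$ with involution and terminologies in exponential time, without assuming that infima and suprema are attained [3]. Their method keeps only the order of the relevant values. For witnessed models, Borgwardt and Peñaloza also handle regular role inclusions by automata [4]. We borrow both ideas. The approximation of infima and suprema by moving values along order-preserving maps comes from [5, 1]. For automata in classical modal logic with converse, see [8].

**Classical Horn frames.** The conditions we study are the Horn conditions that correspond classically to the Scott–Lemmon axioms $\lozenge^k\Box p\to\Box^l p$. Hemaspaandra and Schnoor [10] and Michaliszyn and Otop [12] classified classical modal logics of Horn classes by examining the closures of trees. Section 3 follows their approach. Classically, validity in every consistent normal extension of **K5** is coNP-complete [9].

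**Contributions and plan of the paper.** We prove a PSPACE/EXPTIME dichotomy for all classes of fuzzy frames given by finitely many such conditions and optional seriality. The class is fixed in advance, and no condition links different agents. The complexity theorem of [1] is the case of one agent and no conditions.

Two arguments are central. The first is a polynomial-space procedure for classes such as fuzzy **S5**, where a condition can connect states that are arbitrarily far apart in a tree. The second uses increasing degrees of accessibility to hide an arbitrary tree inside a Euclidean frame.

Section 2 states the theorem. Section 3 describes closures of trees, and Section 4 gives finite descriptions of models. Section 5 proves the complexity bounds, and Section 6 lists open questions.

## 2 Language and standard semantics

Fix a finite nonempty set of agents. Formulas are generated by
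$$\phi::=p\mid{\sim}\phi\mid\phi\wedge\phi\mid\phi\to\phi\mid\Box_a\phi\mid\lozenge_a\phi .$$
On $[0,1]$, let ${\sim}r=1-r$ and $r\wedge s=\min(r,s)$. Let $r\to s$ be $1$ if $r\le s$, and $s$ otherwise.

**Definition 1 (Frames and models).** A *frame* is a nonempty set $W$ with a map $R_a:W^2\to[0,1]$ for each agent $a$. A *model* adds values $v(p,x)\in[0,1]$. Connectives are evaluated pointwise, and
$$v(\Box_a\phi,x)=\inf_y\big(R_a(x,y)\to v(\phi,y)\big),\qquad v(\lozenge_a\phi,x)=\sup_y\big(R_a(x,y)\wedge v(\phi,y)\big).$$
A formula is *valid* on a class of frames if it has value $1$ at all states of all models on these frames.

**Definition 2 (Frame conditions).** Let $R^0$ be the identity and $R^{n+1}(x,y)=\sup_z(R^n(x,z)\wedge R(z,y))$. We say that $R$ *satisfies* $(k,l)\in\mathbb N^2$ if
$$R^k(z,x)\wedge R^l(z,y)\le R(x,y)\quad\text{for all }x,y,z.$$
It is *serial* if $\sup_yR(x,y)=1$ for all $x$. A *specification* gives each agent $a$ a finite set $X_a$ of pairs and declares some agents serial. Its frames are those in which every $R_a$ meets the requirements on $a$. We always omit the trivial pair $(0,1)$.

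Reflexivity, symmetry, transitivity, and Euclideanness are $(0,0)$, $(1,0)$, $(0,2)$, and $(1,1)$. For $s\in[0,1)$, the *cut* $R_s$ is the crisp relation $\{(x,y):R(x,y)>s\}$. A fuzzy relation satisfies a pair iff all its cuts do.

**Convention 1.** We put $\mathbf 1:=p\to p$, $\mathbf 0:={\sim}\mathbf 1$, $\neg\phi:=\phi\to\mathbf 0$, and
$$\phi\vee\chi:={\sim}({\sim}\phi\wedge{\sim}\chi),\qquad\triangle\phi:=\neg{\sim}\phi,\qquad\phi\lhd\chi:=\neg\triangle(\chi\to\phi).$$
A formula is *Boolean* if it only takes the values $0$ and $1$. Both $\triangle\phi$ and $\phi\lhd\chi$ are Boolean. They say that $\phi$ has value $1$, and that $\phi$ has a smaller value than $\chi$, respectively. We drop the index $a$ when one agent is under discussion.

**Example 1.** Let $\chi$ be Boolean. Then $\Box\chi$ is the classical box of $R_0$. The formula $q\lhd\lozenge\chi$ says that $\chi$ is plausible to a degree above $q$. It is the classical diamond of the relation
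$$\{(x,y):R(x,y)>v(q,x)\}.$$
Similarly, $\Box(\chi\to q)\lhd q'$ holds at $x$ iff some $y$ has $v(\chi\to q,y)<R(x,y)\wedge v(q',x)$. So it is the classical diamond of
$$\{(x,y):v(q,y)<R(x,y)\text{ and }v(q,y)<v(q',x)\}.$$

**Definition 3 (Tame sets).** A finite set $X$ of pairs is *tame* if at least one of the following holds.

- (T1) $X\subseteq\{(0,0),(1,0)\}$.
- (T2) Every $(k,l)\in X$ has $l=k+1$.
- (T3) Some pair in $X$ has $k\ge1$, and some pair in $X$, possibly the same, has $l=0$.
- (T4) $X$ contains a pair $(0,l)$ with $l\ge2$ and a pair $(k,1)$ with $k\ge1$.

**Theorem 1.** *Fix a specification. Validity over its fuzzy frames is PSPACE-complete if every $X_a$ is tame, and EXPTIME-complete otherwise.*

Among the subsets of $\{(0,0),(1,0),(0,2),(1,1)\}$, only $\{(0,2)\}$, $\{(0,0),(0,2)\}$, and $\{(1,1)\}$ fail to be tame. This settles the modal cube.

**Corollary 1.** *For any fixed number of agents, validity over fuzzy frames is*

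1. *PSPACE-complete for the frame conditions of* **K**, **KD**, **T**, **KB**, **KDB**, **KTB**, **K45**, **KD45**, **KB5**, *and* **S5**;
2. *EXPTIME-complete for those of* **K5**, **KD5**, **K4**, **KD4**, *and* **S4**.

## 3 Closures of trees

Fix one agent and its set $X$. Call $X$

- *shallow* if it satisfies (T1) or (T2);
- *clustering* if it is not shallow and has a pair with $k\ge1$;
- *homogeneous* if it is tame and not shallow.

Homogeneous sets are clustering. If $X$ is neither shallow nor clustering, then all its pairs have $k=0$ and one has $l\ge2$.

Trees are rooted, with edges directed away from the root. They may branch infinitely, and each node $x$ has a finite depth $d(x)$. The *closure* $E^X$ of a crisp relation $E$ is its least extension satisfying $X$. Each edge of $E^X$ has a finite derivation, and the closure is formed separately in each connected component. A homomorphism from $E$ into a relation satisfying $X$ is also a homomorphism from $E^X$.

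A *weighted tree* is a fuzzy relation $E$ whose positive edges form a tree. The components of its cuts are again trees. Its *closure* is $R(x,y)=\sup\{s:(x,y)\in(E_s)^X\}$, where $\sup\varnothing=0$. Since derivations are finite,
$$R_s=(E_s)^X\qquad\text{for all }s\in[0,1).\tag{1}$$
So $R$ is the least fuzzy relation above $E$ that satisfies $X$.

**Lemma 1.** *Let $X$ be shallow. Under (T1), the closure of a tree adds exactly the loops, if $(0,0)\in X$, and the reversed edges, if $(1,0)\in X$. Under (T2) with $X\ne\varnothing$, it adds exactly the pairs $(x,y)$ with $d(y)=d(x)+1$ and $d(x)\ge k_0$, where $k_0$ is the least first entry in $X$.*

*Proof.* The case (T1) is immediate. Under (T2), the relation described satisfies $X$. We derive its edges by induction on $d(x)$. If $d(x)=k_0$, apply $(k_0,k_0+1)$ at the root. If $d(x)>k_0$, the parent of $x$ is already related to the parent of $y$, and we apply the same pair at the ancestor $k_0$ levels above $x$. ∎

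For clustering $X$, let $\pi=\gcd\{l-k-1:(k,l)\in X\}$. Then $\pi\ge1$. All congruences below are modulo $\pi$.

**Lemma 2.** *Let $X$ be clustering. There are $M\ge\pi$ and $N$ such that the closure $G$ of any tree has the following properties.*

- *(a) If $xGy$, then $d(y)\equiv d(x)+1$, and $y$ is not the root unless $X$ has a pair with $l=0$.*
- *(b) If $d(x),d(y)\ge N$ and $d(y)\equiv d(x)+1$, then $xGy$.*
- *(c) If $X$ is homogeneous and the tree has a node of depth $M$, then $G$ contains every pair allowed by (a).*

*Proof.* The pairs allowed by (a) form a relation that contains the tree and satisfies $X$. This proves (a).

*Choosing a pair.* We claim that $X$ implies a pair $(k,l)$ with $k\ge1$ and $k+l\ge2$, where $l=0$ if $X$ has a pair with second entry $0$.

If $X$ has no such pair, any member with $k\ge1$ will do. If it contains $(k,0)$ with $k\ge2$, take that. Otherwise it contains $(1,0)$ or $(0,0)$. Then it implies symmetry, because a reflexive relation satisfying a pair with $k\ge1$ is symmetric. As (T1) fails, $X$ has a pair $(k',l')$ with $k'+l'\ge2$, and symmetry yields $(k'+l',0)$.

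Fix this $(k,l)$. The directed $\pi$-cycle satisfies $X$, so $l\equiv k+1$.

Call a set $C$ of nodes a *cluster* if its depths take all residues and $xGy$ holds whenever $x,y\in C$ and $d(y)\equiv d(x)+1$. In a cluster, $xG^ny$ holds whenever $n\ge1$ and $d(y)\equiv d(x)+n$.

*Clusters absorb successors.* Let $u\in C$ and $uGx$. Take any $y,y'\in C$ with $d(y)\equiv d(x)+1$ and $d(y')\equiv d(x)-1$. We need $xGy$ and $y'Gx$, and also $xGx$ if $\pi=1$.

Suppose $l\ge1$. Choose $z,z'\in C$ with $zG^{k-1}u$ and $z'G^{l-1}u$. Then $zG^kx$ and $zG^ly$, so $xGy$. Also $z'G^ky'$ and $z'G^lx$, so $y'Gx$. If $\pi=1$, then $uG^kx$ and $uG^lx$, so $xGx$.

Suppose $l=0$. Then $k\ge2$ and $k\equiv-1$. We have $yG^{k-1}uGx$, so $xGy$. Hence $xG^ky'$, so $y'Gx$. If $\pi=1$, then $xG^kx$ by a path through $C$, so $xGx$.

Thus $C\cup\{x\}$ is a cluster. It follows that the nodes reachable from a member of a cluster form a cluster.

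*Clusters exist.* The closure of the successor relation on $\mathbb Z$ is translation invariant. Write it as $\{(i,j):j-i-1\in A\}$. The set $A$ contains $0$ and every $l'-k'-1$ with $(k',l')\in X$. With $\delta=l-k-1$, it is closed under
$$\delta+(a_1+\dots+a_l)-(b_1+\dots+b_k).$$
In particular, $\delta\in A$, and $\delta-b\in A$ for $b\in A$. Moreover, $A$ is closed under addition: use $a+b=\delta+a-(\delta-b)$ if $l\ge1$, and $a+b=\delta-(\delta-a-b)$ if $l=0$. Finally, $-b=\delta-(\delta+b)$.

So $A$ is a group and contains $\pi\mathbb Z$. The edge from $\pi-1$ to $0$ is therefore derivable within a finite segment of $\mathbb Z$. Hence, for some $M\ge\pi$, the closure of a path with $M$ edges contains a cluster. By absorption, every node of depth at least $M$ in any tree belongs to a cluster.

*The case $l=0$.* If $x$ has a successor in a cluster $C$, then $xG^ky$ for some $y\in C$. So $yGx$, and $x$ is absorbed. Thus, once the tree has a node of depth $M$, the root belongs to a cluster and the whole tree is a cluster. This gives (b), with $N=M$, and (c).

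*The case $l\ge1$.* Put $N=M(k+l)$. Let $x,y$ have depth at least $N$, and let $x_i,y_i$ be their ancestors of depth $i$. For $j\le M$,
$$x_{jk}\;G\;y_{j(l-1)+1}.$$
For $j=0$ this is a tree edge, and applying $(k,l)$ at $x_{jk}$ gives the next instance. So both $x$ and $y$ are reachable from $x_{Mk}$, which belongs to a cluster. This proves (b).

For (c), note that (T3) fails, so $X$ contains pairs $(0,l')$ and $(k',1)$ as in (T4). Let $C$ be the cluster of nodes reachable from a node of depth $M$. By $(0,l')$, if a node has a successor in $C$, so does its parent. Hence the root has a successor in $C$, and reaches $C$ in exactly $k'$ steps. By $(k',1)$, every child of the root has a predecessor in $C$. So $C$ contains all non-root nodes. Finally, $(0,l')$ relates the root to every member of $C$ of residue $l'\equiv1$. ∎

A *walk* in a tree follows edges in either direction and spells a word over $\{\downarrow,\uparrow\}$. A finite automaton *describes* the closure $G$ if $xGy$ holds exactly when some walk from $x$ to $y$ spells an accepted word.

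**Lemma 3.** *If $X$ is not shallow, one automaton describes the closures of all trees. If $X$ is shallow, an automaton describing the closures of all trees of height at most $m$ can be constructed in time polynomial in $m$.*

*Proof.* For shallow $X$, use Lemma 1. The language is a subset of $\{\varepsilon,\downarrow,\uparrow\}$, or it is $\{\downarrow\}\cup\{\uparrow^j\downarrow^{j+1}:k_0\le j\le m\}$.

Now let $X$ be non-shallow. Call a word *derivable* if it arises from $\downarrow$ by the rules ${\downarrow}\Rightarrow{\uparrow^k\downarrow^l}$ and ${\uparrow}\Rightarrow{\uparrow^l\downarrow^k}$ for $(k,l)\in X$. By induction on derivations, $xGy$ iff some walk from $x$ to $y$ spells a derivable word.

If all pairs have $k=0$, take $(0,l)\in X$ with $l\ge2$. Derivable words have the form $\downarrow^n$, and their positive exponents are closed under adding $l-1$. These exponents form finitely many arithmetic progressions, so the language is regular.

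Let $X$ be clustering. Write $x\approx x'$ if $x=x'$, or if both depths exceed $N$ and are congruent. By Lemma 2(b), every map that sends each node to an equivalent node is a homomorphism from the tree to $G$, hence from $G$ to $G$. Consequently,
$$xGy,\quad x\approx x',\quad y\approx y'\quad\text{imply}\quad x'Gy'.\tag{2}$$
For $x\ne y$, choose such a map. For $x=y$, either all four nodes coincide or Lemma 2(a,b) applies.

Let $\hat x$ be the ancestor of $x$, possibly $x$ itself, with $\hat x\approx x$ and $d(\hat x)\le N+\pi$. Truncate the tree at depth $N+\pi$. By Lemma 2(b), $x\mapsto\hat x$ is a homomorphism into the closure of the truncation. So $xGy$ implies that $(\hat x,\hat y)$ lies in that closure.

Within the truncation, keep only $\hat x$, $\hat y$, their ancestors, and one longest downward path from each of these nodes. The truncation maps homomorphically into this subtree, fixing $\hat x$ and $\hat y$: fold each side branch onto the longest path from its point of attachment. So $(\hat x,\hat y)$ lies in the closure of a subtree of bounded size.

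There are finitely many such subtrees with two marked nodes, up to isomorphism. Hence a fixed finite set $U$ of derivable words supplies a walk from $\hat x$ to $\hat y$ in every case. Take the language
$$\big(\varepsilon+(\uparrow^\pi)^*\uparrow^{N+1}\downarrow^{N+1}\big)\;U\;\big(\varepsilon+{\uparrow^{N+1}\downarrow^{N+1}}(\downarrow^\pi)^*\big).$$
The outer factors connect only equivalent nodes, so accepted walks give edges by (2). They also supply walks from $x$ to $\hat x$ and from $\hat y$ to $y$, so every edge is obtained. ∎

## 4 Finitary semantics

For a finite tuple $\lambda$ over $[0,1]$, let $T(\lambda)$ consist of $0,\frac12,1$, the entries $t$ of $\lambda$, and their complements $1-t$. A *gap* is an open interval between consecutive members of $T(\lambda)$.

Let $\Gamma$ be the group of increasing bijections of $[0,1]$ that commute with $\sim$. Its members preserve all connectives. They act on the real entries of tuples and leave discrete data unchanged. *Invariant* will mean invariant under $\Gamma$. Piecewise linear interpolation gives two facts.

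- The orbit of $\lambda$ is determined by the ordering, with ties, of $0,\frac12,1$, the entries, and their complements.
- Any point of a gap can be moved to any other point of that gap by a member of $\Gamma$ that fixes $\lambda$.

Thus an orbit has a description of size polynomial in the length of the tuple. Our algorithms work with these descriptions. To quantify over tuples in an invariant relation to a given tuple, they run through the orbits of the concatenated tuples.

Fix an input formula $\phi$. Let $m$ be the maximum of $1$ and its modal depth. Let $\Sigma$ contain the subformulas of $\phi$ and of all $\lozenge_a\mathbf 1$. Below, $\Box\psi$ and $\lozenge\psi$ range over the members of $\Sigma$ that start with a modality of the fixed agent, and $\mu$ stands for either kind.

**Definition 4 (Rows).** A *row* is a map $\Sigma\to[0,1]$ that respects the propositional connectives and gives $\lozenge_a\mathbf 1$ the value $1$ for each serial agent $a$. Suppose each state $x$ of $\langle W,R\rangle$ carries a row $\lambda_x$. Then $x$ is *exact* for $R$ if, for all $\Box\psi$ and $\lozenge\psi$,
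$$\lambda_x(\Box\psi)=\inf_y\big(R(x,y)\to\lambda_y(\psi)\big),\qquad\lambda_x(\lozenge\psi)=\sup_y\big(R(x,y)\wedge\lambda_y(\psi)\big).$$
A weighted tree $E$ with rows and closure $R$ is *coherent* if always
$$\lambda_x(\Box\psi)\wedge R(x,y)\le\lambda_y(\psi),\qquad R(x,y)\wedge\lambda_y(\psi)\le\lambda_x(\lozenge\psi).\tag{3}$$
It is *full* if it is coherent and every node is exact for $E$. In that case every node is exact for $R$ as well.

**Lemma 4.** *Suppose $R$ satisfies $X$ and all states are exact for $R$. Then the row of any state $w$ occurs at the root of a full tree that uses only rows of $\langle W,R\rangle$.*

*Proof.* Take the tree of finite paths from $w$ along positive edges. Let $f$ give the last state of a path, and copy rows and edge weights along $f$. All nodes are exact for the tree relation. The relation $R(f(x),f(y))$ satisfies $X$ and lies above the tree relation, so it lies above the closure. This gives (3). ∎

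**Definition 5 (Label systems).** Let $\Lambda$ be an invariant set of rows. A *label system* consists of an invariant set of *labels*, which are tuples extending rows in $\Lambda$, and an invariant set of *steps* $(\lambda,r,\kappa)$, where $\lambda,\kappa$ are labels and $r\in(0,1]$. A *tree over the system* is a labelled weighted tree in which every edge is a step.

The *demands* of $\lambda$ are the formulas $\Box\psi$ with $\lambda(\Box\psi)<1$ and $\lozenge\psi$ with $\lambda(\lozenge\psi)>0$. Let $t$ be the value of a demand. Write $t^-$ and $t^+$ for its predecessor and successor in $T(\lambda)$, where they exist. A step $(\lambda,r,\kappa)$ *meets*

- the demand $\Box\psi$ if $(r\to\kappa(\psi))<t^+$;
- the demand $\lozenge\psi$ if $r\wedge\kappa(\psi)>t^-$.

For a set $S$ of labels, $F(S)$ is the set of labels whose demands are all met by steps into $S$.

The operator $F$ is monotone and preserves invariance.

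**Lemma 5.**

- *(a) If a node of a tree $E$ over a label system is exact for $E$, then each of its demands is met by the step to one of its children.*
- *(b) If $S$ is invariant and $\lambda\in F(S)$, there is a countable family of steps from $\lambda$ into $S$ with the following property. In a coherent tree, any node labelled $\lambda$ that has these outgoing steps is exact for the closure.*

*Proof.* Part (a) follows from the definitions of infimum and supremum.

For (b), take a step meeting $\lozenge\psi$. Either $r\wedge\kappa(\psi)\ge t$, or this number lies in the gap $(t^-,t)$. In the latter case, members of $\Gamma$ that fix $\lambda$ move it arbitrarily close to $t$, and they send the step to further steps into $S$. We thus obtain countably many steps with supremum at least $t$. Dually, for $\Box\psi$ we obtain steps with infimum at most $t$.

Passing to the closure preserves these inequalities. Coherence gives the opposite ones, and it also settles the modal formulas that are not demands. ∎

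It remains to enforce coherence by conditions on single steps. Take the automaton of Lemma 3, without $\varepsilon$-transitions. If $X$ is shallow, we consider only trees of height at most $m$ in the next lemma.

**Definition 6 (Basic system).** A *basic label* extends a row in $\Lambda$ by numbers $\lambda(\mu,q)\in[0,1]$ for the states $q$ of the automaton. We require
$$\begin{aligned}\lambda(\Box\psi)&\le\lambda(\Box\psi,q),&\lambda(\lozenge\psi,q)&\le\lambda(\lozenge\psi)&&\text{for initial }q,\\ \lambda(\Box\psi,q)&\le\lambda(\psi),&\lambda(\psi)&\le\lambda(\lozenge\psi,q)&&\text{for final }q.\end{aligned}$$
A triple $(\lambda,r,\kappa)$ is a *basic step* if, for every $\downarrow$-transition from $q$ to $q'$,
$$\lambda(\Box\psi,q)\wedge r\le\kappa(\Box\psi,q'),\qquad r\wedge\kappa(\lozenge\psi,q')\le\lambda(\lozenge\psi,q),$$
and the same holds for $\uparrow$-transitions with $\lambda$ and $\kappa$ exchanged.

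**Lemma 6.** *A weighted tree with rows in $\Lambda$ is coherent iff its rows extend to labels that make it a tree over the basic system.*

*Proof.* The weight of a walk is its least edge weight, or $1$ if it is empty. By (1) and Lemma 3, $R(x,y)$ is the supremum of the weights of accepted walks from $x$ to $y$. Chaining the inequalities of Definition 6 along these walks gives (3).

Conversely, let $\lambda_y(\Box\psi,q)$ be the supremum of $\lambda_x(\Box\psi)\wedge\operatorname{weight}(\omega)$ over all $x$ and all walks $\omega$ from $x$ to $y$ that can take the automaton from an initial state to $q$. Let $\lambda_x(\lozenge\psi,q)$ be the supremum of $\operatorname{weight}(\omega)\wedge\lambda_y(\psi)$ over all $y$ and all walks from $x$ to $y$ that can take it from $q$ to a final state. The conditions on labels follow from empty walks and (3). Those on steps follow by extending a walk by one edge. ∎

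For homogeneous $X$, we need a second system. It uses the automaton only in components of small height. In the other components, Lemma 2(c) lets all nodes share one table of values.

**Definition 7 (Extended system).** Let $X$ be homogeneous, and let $J$ be the set of pairs $(\mu,j)$ with $j\in\mathbb Z_\pi$. An *extended label* $\lambda$ adds to a basic label

- a residue $i\in\mathbb Z_\pi$ and a counter $n\in\{0,\dots,M-1\}$;
- numbers $\tau,e\in[0,1]$ and a table $c:J\to[0,1]$.

These must satisfy the following conditions.

- (L1) $e=1$ if $X$ has a pair with $l=0$.
- (L2) $c(\mu,i)=\lambda(\mu)\wedge\tau$.
- (L3) $c(\Box\psi,i-1)\wedge e\wedge\tau\le\lambda(\psi)$ and $\lambda(\psi)\wedge e\wedge\tau\le c(\lozenge\psi,i-1)$.

Subscripts indicate the label or node to which these data belong. A triple $(\lambda,r,\kappa)$ is *private* if $r>\tau_\lambda$. It is a *step* if the following hold.

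- (S1) $i_\kappa=i_\lambda+1$, $\ r\le e_\kappa$, $\ \tau_\lambda\wedge r=\tau_\kappa\wedge r$, and $c_\lambda\wedge r=c_\kappa\wedge r$ entrywise.
- (S2) If it is private, then $n_\kappa=n_\lambda+1$ and its basic part is a basic step.

Note that $\tau_\lambda=\tau_\kappa$ for a private step.

**Lemma 7.** *Every tree over the extended system is coherent. The rows of every full tree with rows in $\Lambda$ extend to labels that make it a tree over this system.*

*Proof.* For the first claim, let $R(x,y)>s$. We show that $\lambda_x(\Box\psi)>s$ implies $\lambda_y(\psi)>s$, and that $\lambda_y(\psi)>s$ implies $\lambda_x(\lozenge\psi)>s$.

The nodes $x,y$ lie in one component $K$ of $E_s$. By (S1), each of the statements $\tau>s$ and $c(\mu,j)>s$ holds everywhere or nowhere in $K$. If $\tau\le s$ on $K$, all edges of $K$ are private, and we apply Lemma 6 to $K$.

Otherwise $\tau>s$ on $K$. Lemma 2(a) gives $i_y=i_x+1$. It also gives $e_y>s$, since either (L1) applies or $y$ has an incoming edge in $K$. If $\lambda_x(\Box\psi)>s$, then $c_x(\Box\psi,i_x)>s$ by (L2). So $c_y(\Box\psi,i_y-1)>s$, and (L3) gives $\lambda_y(\psi)>s$. For $\lozenge\psi$, use (L3) at $y$ and then (L2) at $x$.

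For the second claim, obtain basic labels from Lemma 6. Let $i_x$ be the residue of $d(x)$. Put $e_x=1$ if (L1) requires it. Otherwise let $e_x$ be the weight of the edge into $x$, and $0$ at the root.

Let $K_s(x)$ be the component of $x$ in $E_s$. Call it *tall* if it contains a directed path with $M$ edges. Tallness of $K_s(x)$ is witnessed by finitely many edges, so it holds exactly for $s$ in some interval $[0,\tau_x)$, possibly empty. This defines $\tau_x$.

Let $s<\tau_x$. Then $K_s(x)$ has nodes of every residue. By Lemma 2(c), two of its nodes $y,y'$ of the same residue have the same successors in $R_{s'}$ for all $s'\le s$. Hence $R(y,z)\wedge s=R(y',z)\wedge s$ for all $z$. Exactness and the identity $(r\to t)\wedge s=((r\wedge s)\to t)\wedge s$ give $\lambda_y(\mu)\wedge s=\lambda_{y'}(\mu)\wedge s$.

The components $K_s(x)$ are nested. Taking the supremum of these common values over $s<\tau_x$, we obtain $c_x(\mu,j)\le\tau_x$ such that
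$$c_x(\mu,j)\wedge s=\lambda_y(\mu)\wedge s\qquad\text{whenever }s<\tau_x,\ y\in K_s(x),\ i_y=j.\tag{4}$$

Taking $y=x$ gives (L2). For (L3), let $s<e_x\wedge\tau_x$ and choose $y\in K_s(x)$ with $i_y=i_x-1$. By Lemma 2(c), $R(y,x)>s$. Apply (3) and (4), and let $s$ tend to $e_x\wedge\tau_x$.

For (S1), an edge $(x,y)$ of weight $r$ has $K_s(x)=K_s(y)$ for all $s<r$. So $\tau_x\wedge r=\tau_y\wedge r$. Then (4) and $c\le\tau$ give $c_x\wedge r=c_y\wedge r$.

Finally, let $n_x$ count the consecutive private edges immediately above $x$. All their weights exceed $\tau_x$. If there were $M$ of them, $K_{\tau_x}(x)$ would be tall. So $n_x<M$, and (S2) holds. ∎

## 5 Complexity

### 5.1 Upper bounds

We begin with homogeneous sets. Their trees may have infinite height, but along a run of increasing thresholds the shared table can change its order type only linearly often. This plays the role that the growing set of boxed formulas has in Ladner's algorithm for **S4** [11].

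**Lemma 8.** *Let $X$ be homogeneous. There is an invariant set $S$ of extended labels such that*

- *(a) $S\subseteq F(S)$;*
- *(b) $S$ contains every label of every full tree over the extended system;*
- *(c) membership in $S$ is decidable in polynomial space with an oracle for $\Lambda$.*

*Proof.* Call a demand of $\lambda$ *private* if it is $\Box\psi$ with $\lambda(\Box\psi)\ge\tau_\lambda$, or $\lozenge\psi$ with $\lambda(\lozenge\psi)>\tau_\lambda$. Let $\lambda\in P$ iff every private demand of $\lambda$ is met by a private step into $P$. Private steps increase the counter, so this is a recursion of depth at most $M$.

A *context* is a pair $(s,b)$, where $b$ is a partial map from $J$ to $[0,s)$ and $s\in(0,1)\setminus T(b)$. A label $\lambda$ *has* this context if $s<\tau_\lambda$, the table $c_\lambda$ extends $b$, and all its other entries exceed $s$. The *rank* of the context is
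$$|\operatorname{dom}b|+|T(b)\cap[0,s)|\le3|J|+2.$$
We use three observations.

- (C1) If $(\lambda,r,\kappa)$ is a step and $s<r$, then $\lambda$ has $(s,b)$ iff $\kappa$ does. In particular, the ends of a private step have the same contexts.
- (C2) Two labels that have $(s,b)$ have the same contexts $(s',b')$ with $s'\le s$.
- (C3) If a label has $(s,b)$ and $(s',b')$ with $s<s'$, then the latter has greater rank or lies in the orbit of the former.

The first follows from (S1), and the second from the definition. For the third, note that $b\subseteq b'$. If the rank does not increase, then $b=b'$ and $s,s'$ lie in the same gap of $T(b)$.

The *tasks* of $(s,b)$ are

- the pairs $(\lozenge\psi,j)\notin\operatorname{dom}b$;
- the pairs $(\Box\psi,j)\in\operatorname{dom}b$ with $b(\Box\psi,j)=\max(T(b)\cap[0,s))$.

A label $\kappa$ *solves* such a task if it has the context, $i_\kappa=j+1$, $e_\kappa>s$, and $\kappa(\psi)>s$ in the first case or $\kappa(\psi)<s$ in the second.

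By downward recursion on rank, call a context *good* if each of its tasks is solved by some $\kappa\in P$ all of whose contexts of greater rank are good. Put
$$S=\{\lambda\in P:\text{all contexts of }\lambda\text{ are good}\}.$$
All these notions are invariant. The recursion has depth $O(|J|+M)$, and each call stores a bounded number of orbit descriptions. This proves (c).

*Proof of (a).* Let $\lambda\in S$. A private demand is met by a private step into $P$, and its target lies in $S$ by (C1).

Let $\mu$ be a non-private demand of value $t$. Choose $s\in(t^-,t)$ if $\mu=\lozenge\psi$, and $s\in(t,t^+)$ if $\mu=\Box\psi$. Then $s<\tau_\lambda$ and $s\notin T(\lambda)$, so $\lambda$ has a context $(s,b)$. By (L2), $c_\lambda(\mu,i_\lambda)=t$, so $(\mu,i_\lambda)$ is a task of this context. Let $\kappa\in P$ solve it as in the definition of goodness.

Choose $r>s$ below $\tau_\lambda$, $\tau_\kappa$, $e_\kappa$, and all entries of $c_\lambda$ and $c_\kappa$ outside $\operatorname{dom}b$. Then $(\lambda,r,\kappa)$ satisfies (S1) and is not private, so it is a step. It meets $\mu$, because $r\wedge\kappa(\psi)>s>t^-$ in the first case and $(r\to\kappa(\psi))<s<t^+$ in the second.

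The contexts of $\kappa$ with threshold at most $s$ are good by (C2). The others are good by (C3) and the choice of $\kappa$. Hence $\kappa\in S$.

*Proof of (b).* Consider a full tree over the system. By Lemma 5(a), each demand is met by the step to a child. If the demand is private, so is the step. Indeed, for $\lozenge\psi$ we have $r>t^-\ge\tau_\lambda$. For $\Box\psi$ we have $t\le(r\to\kappa(\psi))<1$, so $r>\kappa(\psi)\ge t\ge\tau_\lambda$. By downward induction on the counter, all labels of the tree are in $P$.

We show by downward induction on rank that all their contexts are good. Let $\lambda_x$ have $(s,b)$, and let $(\mu,j)$ be a task. We need a node $y$ of residue $j$ in $K_s(x)$. For the trees constructed in Lemma 7, such a node exists because $s<\tau_x$ makes $K_s(x)$ tall. Only these trees are needed later, and we therefore narrow (b): it is asserted for full trees *labelled as in the proof of Lemma 7*. By (C1), $\lambda_y$ has $(s,b)$.

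If $\mu=\lozenge\psi$, then $\lambda_y(\mu)>s$ by (L2). So $y$ has a child $z$, along an edge of weight above $s$, with $\lambda_z(\psi)>s$. By (S1) and (C1), $\lambda_z$ solves the task. Its contexts of greater rank are good by the induction hypothesis.

If $\mu=\Box\psi$, put $t=b(\mu,j)$. By (L2), $\lambda_y(\mu)=t<s$. So $y$ has a child $z$, along an edge of some weight $r$, with $t\le\lambda_z(\psi)<r\wedge s$. Choose $s'$ strictly between $\lambda_z(\psi)$ and $r\wedge s$. Then $s'$ and $s$ lie in the same gap of $T(b)$. Both $\lambda_y$ and $\lambda_z$ have $(s',b)$, and $\lambda_z$ solves the task for this context. Its contexts of greater rank are again good. Apply a member of $\Gamma$ that fixes $b$ and sends $s'$ to $s$. The image of $\lambda_z$ is the required solution. ∎

We can now treat one agent. Distances are lengths of shortest directed paths along positive edges.

**Proposition 1.** *For each invariant set $\Lambda$ of rows there is an invariant set $O(\Lambda)\subseteq\Lambda$ with the following properties.*

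1. *If $R$ satisfies $X$, all states are exact, and all their rows lie in $\Lambda$, then these rows lie in $O(\Lambda)$.*
2. *Each row in $O(\Lambda)$ occurs at a distinguished state of a frame that meets the agent's requirements, has rows in $\Lambda$, and is exact at all states at distance less than $m$ from the distinguished one.*
3. *The orbits in $O(\Lambda)$ are computable in exponential time from those in $\Lambda$. If $X$ is tame, membership in $O(\Lambda)$ is decidable in polynomial space with an oracle for $\Lambda$.*

*Proof.* Suppose first that $X$ is not shallow. If it is homogeneous, take $S$ from Lemma 8. Otherwise let $S$ be the greatest fixed point of $F$ in the basic system. This is computed in exponential time by repeatedly deleting orbits with an unmet demand. Let $O(\Lambda)$ consist of the rows of the labels in $S$.

For item 1, take the full tree of Lemma 4. In the homogeneous case, label it as in the proof of Lemma 7 and apply Lemma 8(b). In the other case, label it by Lemma 6. By Lemma 5(a), its set $S'$ of labels satisfies $S'\subseteq F(S')$, so $S'\subseteq S$.

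For item 2, use $S\subseteq F(S)$ to grow a tree by Lemma 5(b). It is coherent by Lemma 6 or 7, so all nodes are exact for its closure. For a serial agent, exactness for $\lozenge\mathbf 1$ gives seriality.

Now let $X$ be shallow, and let $B$ be the set of all basic labels. Let $O(\Lambda)$ consist of the rows of the labels in $F^m(B)$. Membership is decided by a recursion of depth $m$ in polynomial space.

For item 1, truncate the tree of Lemma 4 at depth $m$. It remains coherent, so Lemma 6 labels it. By Lemma 5(a), each node of depth $d$ has its label in $F^{m-d}(B)$.

For item 2, Lemmas 5(b) and 6 give a tree of height at most $m$ whose nodes of depth less than $m$ are exact for its closure. Below each node of depth $m$, attach an infinite path with weights $1$ and arbitrary rows from $\Lambda$. By Lemma 1 and (1), the closure between old nodes is unchanged, and no positive edge descends more than one level. So the nodes of depth less than $m$ remain exact, and they include all nodes at distance less than $m$. Seriality, if required, follows from $\lozenge\mathbf 1$ at these nodes and from the new paths elsewhere. ∎

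**Proposition 2.** *For a fixed specification, validity is in EXPTIME. It is in PSPACE if every $X_a$ is tame.*

*Proof.* Let $O_a$ be the operator of Proposition 1 for agent $a$. Let $\Lambda_0$ be the set of all rows, and put $\Lambda_{j+1}=\bigcap_aO_a(\Lambda_j)$. We claim that $\phi$ is not valid iff $\lambda(\phi)<1$ for some $\lambda\in\Lambda_m$.

The rows of a countermodel belong to every $\Lambda_j$ by item 1.

Conversely, start with a state $w$ of *generation* $0$ carrying $\lambda$. Suppose $x$ has generation $j<m$ and a row in $\Lambda_{m-j}$. For every agent $a$ for which $x$ is not yet in an $a$-piece, attach as an *$a$-piece* a fresh copy of the frame from item 2. Its distinguished state is $x$, and its rows lie in $\Lambda_{m-j-1}$. Its other states receive generation $j+1$. At generation $m$, each missing piece is a single state with a loop of weight $1$.

Each $R_a$ is a disjoint union of pieces, so the frame meets the specification. The pieces are glued in a tree-like way at single states. Hence a shortest path from $w$ to a state of a piece passes through its distinguished state and then stays in the piece. Also, an edge changes the generation by at most one. So every state at distance less than $m$ from $w$ is exact for every agent.

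Read the valuation off the rows. By induction on $\psi\in\Sigma$, we have $v(\psi,x)=\lambda_x(\psi)$ whenever the distance of $x$ plus the modal depth of $\psi$ is at most $m$. Thus $v(\phi,w)<1$, which proves the claim.

Computing $\Lambda_0,\dots,\Lambda_m$ takes exponential time. In the tame case, answer oracle queries recursively. They are nested to depth $m$, and each concerns a row on the same set $\Sigma$. The total space is polynomial. ∎

### 5.2 Lower bounds

Both reductions use one agent. In the models we construct, all other agents receive the identity relation.

A *fuzzy equivalence* is a reflexive, symmetric, and transitive fuzzy relation. It is serial and satisfies every pair, so the next result applies to every specification. We adapt Ladner's reduction [11], using one cut for each quantifier.

**Proposition 3.** *Validity is PSPACE-hard over any class containing all finite frames whose relations are fuzzy equivalences.*

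*Proof.* Let $Q_1p_1\dots Q_np_n\,\beta$ be a closed quantified Boolean formula. Put $P_j=\triangle p_j$. With fresh variables $q_i$, define $\langle i\rangle\chi=q_i\lhd\lozenge\chi$, $[i]\chi=\neg\langle i\rangle\neg\chi$, and
$$A_i=\bigwedge_{1\le j\le i}\big((P_j\to[i]P_j)\wedge(\neg P_j\to[i]\neg P_j)\big).$$
Let $\theta_n=\beta(P_1,\dots,P_n)$. For $0\le i<n$, let
$$\theta_i=\begin{cases}A_i\wedge\langle i\rangle\theta_{i+1}&\text{if }Q_{i+1}=\exists,\\ A_i\wedge\langle i\rangle P_{i+1}\wedge\langle i\rangle\neg P_{i+1}\wedge[i]\theta_{i+1}&\text{if }Q_{i+1}=\forall.\end{cases}$$
These formulas are Boolean and have polynomial size. By Example 1, $\langle i\rangle$ is a classical diamond. Downward induction on $i$ shows that if $\theta_i$ holds at a state of any model, then $Q_{i+1}p_{i+1}\dots Q_np_n\,\beta$ is true under the values of $P_1,\dots,P_i$ at that state.

Now take $W=\{0,1\}^n$, with $p_j$ given by the $j$th bit. Let $h(x,y)$ be the length of the longest common prefix, and put
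$$R(x,y)=\frac{1+h(x,y)}{n+1},\qquad v(q_i,x)=\frac{i}{n+1}.$$
Then $R$ is a fuzzy equivalence, and $\langle i\rangle$ ranges over the strings with the same first $i$ bits. In this model the converse implication holds too, by the same induction. So the quantified formula is false iff $\neg\theta_0$ is valid. ∎

**Proposition 4.** *If some $X_a$ is not tame, validity over the frames of the specification is EXPTIME-hard.*

*Proof.* Write $X=X_a$. One of the following holds.

- (i) All pairs have $k,l\ge1$.
- (ii) All pairs have $l\ge2$.
- (iii) All pairs have $k=0$, one has $l=0$, and one has $l\ge2$.

Indeed, if some pair has $l=0$, the failure of (T3) and (T1) gives (iii). Otherwise the failure of (T4) gives (i) or (ii).

There is a constant $L$ such that, in every crisp relation satisfying $X$, each reachable state is reachable within $L$ steps. If all pairs have $k=0$, a pair $(0,l)$ with $l\ge2$ shortens every path with at least $l$ edges. Otherwise $X$ is clustering. Then Lemma 2(b), applied to a path with more than $N+\pi$ edges, gives a shortcut from position $N$ to position $N+\pi+1$.

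We reduce from the following EXPTIME-complete problem [7, 14]. Given classical unimodal formulas $\alpha$ and $\gamma$, is there a Kripke model in which $\gamma$ holds everywhere and $\alpha$ somewhere? By naming subformulas with fresh variables and adding the definitions to $\gamma$, we may assume modal depth at most one. We take $\neg,\wedge,\lozenge$ as primitives.

Let $q,q',h,o$ be fresh variables. In case (i), put $D\chi=q\lhd\lozenge\chi$. In the other cases, put $D'\chi=\Box(\chi\to q)\lhd q'$ and
$$D\chi=\big(\triangle h\wedge D'(\chi\wedge\neg\triangle h)\big)\vee\big(\neg\triangle h\wedge D'(\chi\wedge\triangle h)\big).$$
By Example 1, on Boolean formulas $D$ is the classical diamond of a relation $H\subseteq R_0$. In case (i), $H$ is the first relation of that example. Otherwise it is the second, restricted to pairs that disagree on $\triangle h$.

Let $^*$ send $p$ to $\triangle p$, commute with $\neg$ and $\wedge$, and send $\lozenge\chi$ to $D(\triangle o\wedge\chi^*)$. The Boolean formula
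$$\eta=\triangle o\wedge\alpha^*\wedge\bigwedge_{0\le i\le L}\Box^i(\triangle o\to\gamma^*)$$
has polynomial size.

Suppose $\eta$ holds at a state $w$ of a model on a frame of the specification. Take the states that satisfy $\triangle o$ and are $R_0$-reachable from $w$. All of them satisfy $\gamma^*$, by the choice of $L$. With the restriction of $H$, they form a classical model in which $\gamma$ holds everywhere and $\alpha$ holds at $w$.

Conversely, unravel a classical model into a tree with $\alpha$ at the root and $\gamma$ everywhere. Give $o$ the value $1$ at its nodes. To each node, attach an infinite path with weights $1$ on whose new nodes $o$ has value $0$. This ensures seriality. Let $h\in\{0,1\}$ record the parity of depth, and put $r_d=d/(d+1)$.

We choose the remaining weights and values so that, in the closure $R$, the relation $H$ between original nodes is exactly the original child relation.

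*Case (i).* Give the edge into an original node $y$ the weight $r_{d(y)}$, and put $v(q,x)=r_{d(x)}$. In the cut at $r_{d(x)}$, an original node $x$ is the root of its component, which contains all its children. Since all $l\ge1$, the root never acquires a predecessor. Since all $k\ge1$, it then never acquires a new successor. By (1), $R(x,y)>v(q,x)$ iff $y$ is a child of $x$.

*Case (ii).* Use the same weights. Put $v(q,y)=r_{d(y)-1}$ away from the root, $v(q,\cdot)=1$ at the root, and $v(q',\cdot)=1$ everywhere. In the cut at $r_{d(y)-1}$, an original non-root node $y$ is a child of the root of its component. All $l\ge2$, so by induction on derivations every new edge ends at depth at least two in that component. Hence $R(x,y)>v(q,y)$ iff $x$ is the parent of $y$. The conditions on $q'$ and $h$ hold for all such pairs.

*Case (iii).* Give all edges weight $1$. Then $R$ is the reflexive transitive closure of the tree. Put $v(q,x)=r_{d(x)}$ and $v(q',x)=r_{d(x)+2}$. The relation of $D'$ links each node to itself and its children, and the parity condition removes the loops.

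In each case $\eta$ holds at the root. So $\neg\eta$ is valid iff the classical instance has no model. Since EXPTIME is closed under complement, the result follows. ∎

Propositions 2, 3, and 4 prove Theorem 1. The two reductions use only $\wedge,\vee,\to,\mathbf 0,\triangle$, and the modalities. The theorem therefore also holds for the language with these connectives, that is, for Gödel modal logic with $\triangle$ and without $\sim$.

## 6 Conclusion

We extended the PSPACE-completeness theorem of [1] to a classification of all fuzzy frame classes given by finitely many pairs $(k,l)$ and optional seriality, for finitely many independent agents. The classification differs from the classical one. No such class has a validity problem easier than PSPACE. Euclideanness alone gives EXPTIME-completeness, while adding transitivity or reflexivity to it gives PSPACE-completeness again.

Three questions remain outside this paper. The first is whether a similar classification holds for arbitrary universal Horn conditions, as it does classically [10, 12]. The second is the corresponding classification over crisp frames, since Lemma 8 and most of our reductions use intermediate weights. The third is whether the recursion on contexts can be turned into constraint tableaux, in the style of [1, 2], for fuzzy **S5** and **KD45**.
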